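\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\sY{{\mathsf Y}}
\def\sU{{\mathsf U}}
\def\T{{\mathcal T}}
\def\cP{{\mathcal P}}
\def\cE{{\mathcal E}}
\def\reg{{\mathsf{reg}}}
\def\bgamma{{\boldsymbol\gamma}}
\def\bxi{{\boldsymbol\xi}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\sloppy
\title{Sharp Computational Thresholds for Entropy-Regularized Stochastic Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much entropy regularization makes a team problem tractable. We consider finite static teams with a fixed number of agents, fixed action spaces, and bounded interactions. Let $\alpha$ be the spectral radius of the matrix that compares interaction with regularization, so that best responses contract when $\alpha<1$. Let $\rho$ bound the maximal correlation between the observations of interacting agents. If $\alpha\sqrt\rho<1$, the regularized problem has a fully polynomial-time additive approximation scheme, although it may be nonconcave. If $\alpha\sqrt\rho>1$, it has none unless NP has quasi-polynomial time algorithms. Under the exponential time hypothesis, subexponential time has a second threshold at $\alpha\rho=1$. In particular, for independent observations and bounded rewards, any fixed positive amount of regularization suffices.
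\end{abstract}

\begin{IEEEkeywords}
Team decision theory, regularization, maximal correlation, computational complexity.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}

In a team problem, several agents with different information maximize one reward \cite{mar55,rad62,YuBa13}. Under suitable concavity and smoothness, a policy that no single agent can improve is globally optimal \cite{rad62}. In general such person-by-person optimal policies can be poor, and finding a global optimum is NP-hard \cite{PaTs86}.

Saldi \cite{Sal20} proposed to resolve this difficulty by regularization. He subtracts a strongly convex function of each agent's action distribution from the reward, and compares the oscillations of the reward with the moduli of convexity through a nonnegative matrix. When its spectral radius is below one, best responses contract to the global optimum. This condition is expensive, since the regularization must be comparable to the reward itself. It also ties computability to uniqueness of the person-by-person optimum. It is therefore natural to ask how much regularization is needed if we only want to compute the optimum, by any method.

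In the literature, three lines of work bear on this question. The first studies uniqueness and contraction \cite{Sal20,Wan26}. The second approximates constraint satisfaction problems by searching over, or conditioning on, a few directions \cite{Kol11,ABS15,BRS11,BHSV25,AHRS25}. On a graph with second eigenvalue $\rho$ and a fixed alphabet, it gives additive error $O(\sqrt\rho)$ in polynomial time, a guarantee that does not tend to zero for fixed $\rho$. The third concerns Ising models. It includes approximation schemes for mean-field free energies of dense models \cite{JKM18,JKR19}, and samplers that treat a few outlying eigenvalues separately from a high-temperature remainder \cite{KLR22}. To our knowledge, none of these works locates the boundary of tractability for regularized teams.

In this paper, we locate this boundary for finite static teams with entropy regularization. The number of agents, the action spaces, and the temperatures are fixed, while the observation spaces grow. The answer depends on two numbers. One is the spectral radius $\alpha$ of a Euclidean version of Saldi's matrix. The other is a bound $\rho$ on the maximal correlation between the observations of agents who interact. The worst-case complexity of finding a policy within $\eps$ of the optimal regularized value is as follows.
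\begin{itemize}
\item[(i)] If $\alpha\sqrt\rho<1$, time polynomial in the input length and $1/\eps$ suffices (Theorem~\ref{thm1}). For uniform observation marginals, $1/\eps$ can be replaced by $\log(1/\eps)$ (Theorem~\ref{thm2}).
\item[(ii)] If $\alpha\sqrt\rho>1$, no such algorithm exists unless NP has quasi-polynomial time algorithms (Theorem~\ref{thm3}). Subexponential time still suffices when $\alpha\rho<1$ (Theorem~\ref{thm1}).
\item[(iii)] If $\alpha\rho>1$, the problem is NP-hard for a constant $\eps$, and the subexponential bound is impossible under the exponential time hypothesis (Theorem~\ref{thm4}).
\end{itemize}
The two cases of equality are not treated. Thus tractability needs only a fraction $\sqrt\rho$ of the regularization that contraction needs. The model of \cite{Sal20} has $\rho=0$. For bounded rewards and fixed temperatures, its optimum can therefore be computed in polynomial time with no contraction assumption (Corollary~\ref{cor1}).

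The algorithm, which works for general strongly convex regularizers, is a best response iteration steered by a message of bounded dimension. The search over messages follows the subspace enumeration method of \cite{Kol11,ABS15,AHRS25}, and the underlying splitting is close in spirit to \cite{KLR22}. The bound on the dimension is a matrix-valued form of an inequality from \cite{BRS11,BHSV25,AHRS25}. For the matching lower bound, we build observation channels from the short code \cite{BGHMRS15} and tune the team to be barely unstable. Its optimal value then reveals the minimum of a quartic form, which encodes satisfiability.

Section~\ref{model} introduces the model. Section~\ref{best} studies the steered best response operator, and Section~\ref{alg} derives the algorithms. Section~\ref{hard} proves the lower bounds. Section~\ref{ext} treats Borel observation and action spaces with independent observations, and Section~\ref{conc} lists open problems.

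\section{Regularized Stochastic Team Model}\label{model}

There are $N\ge2$ agents. Agent~$i$ has a finite observation space $\sY_i$ and a finite action space $\sU_i$ with $|\sU_i|\ge2$. The observations $(Y_1,\ldots,Y_N)$ have a law $\mu$ with strictly positive marginals $\pi_i$. The reward is
$$
r({\bf y},{\bf u})=\sum_{S\subset\{1,\ldots,N\}} r_S(y_S,u_S).
$$
This is no restriction, as there may be a single term involving all agents. A policy $\bgamma$ consists of maps $\gamma_i:\sY_i\to\Delta_i$, where $\Delta_i$ is the probability simplex on $\sU_i$. We write $\gamma_S(y_S)=\bigotimes_{i\in S}\gamma_i(y_i)$ and define
$$
J^\reg(\bgamma)=\sum_S E\langle r_S(Y_S,\cdot),\gamma_S(Y_S)\rangle-\sum_i E\,\Omega_i(\gamma_i(Y_i)).
$$
Each $\Omega_i:\Delta_i\to\R$ is continuous and $\kappa_i$-strongly convex for the Euclidean norm $|\cdot|$. Consequently
$$
g_i(h)\coloneqq\argmax_{\delta\in\Delta_i}\,\langle h,\delta\rangle-\Omega_i(\delta)
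$$
is $1/\kappa_i$-Lipschitz. It is unchanged when a constant vector is added to $h$. \emph{Entropy regularization} at temperature $\tau_i>0$ means $\Omega_i(\delta)=\tau_i\sum_u\delta(u)\ln\delta(u)$. In this case $g_i(h)(u)\propto e^{h(u)/\tau_i}$, and we take $\kappa_i=2\tau_i$.

Let $J^{*,\reg}$ be the maximum of $J^\reg$. A policy is \emph{$\eps$-optimal} if its value is at least $J^{*,\reg}-\eps$. It is \emph{person-by-person optimal} if no single agent can increase $J^\reg$.

Dynamic teams enter this model through Witsenhausen's static reduction \cite{wit88}, which makes $\mu$ uniform and absorbs the likelihood ratios into $r$. This is the setting of \cite{Sal20}. For a dynamic team, our assumptions refer to the reduced reward.

\subsection{Interaction and Correlation}

The \emph{maximal correlation} of $Y$ and $Z$ is the least $\rho\ge0$ such that
$$
\mathrm{Cov}(f(Y),f'(Z))\le\rho\sqrt{\mathrm{Var}f(Y)\,\mathrm{Var}f'(Z)}
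$$
for all real functions $f,f'$.

For $|S|\ge2$ and $j\in S$, view $r_S(y_S,\cdot)$ as a matrix with rows $u_j$ and columns $u_{S\setminus j}$. Multiply it on both sides by the orthogonal projections onto zero-sum vectors, and call the result $M_{S,j}(y_S)$. Let $\lambda_S$ be the largest operator norm of these matrices over $j$ and $y_S$.

\begin{definition}
Let $\Lambda$ be a symmetric nonnegative $N\times N$ matrix with zero diagonal, and let $\rho\in[0,1]$. A team belongs to $\T(\Lambda,\rho)$ if
\begin{itemize}
\item[(a)] $\sum_{S\ni i,j}\lambda_S\le\Lambda(i,j)$ for all $i\ne j$, and
\item[(b)] $Y_j$ and $Y_{S\setminus j}$ have maximal correlation at most $\rho$ whenever $j\in S$ and $\lambda_S>0$.
\end{itemize}
We set $P(j,i)=\Lambda(j,i)/\kappa_j$ and denote the spectral radius of $P$ by $\alpha$.
\end{definition}

The terms $r_S$ with $|S|=1$ are unrestricted.

\subsection{Computational Model}

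The number $N$, the action spaces, the regularizers, $\Lambda$, and $\rho$ are fixed, with rational parameters. Constants $C$ and $O(\cdot)$ depend only on these data. We assume that $\Omega_i$ and $g_i$ are polynomial-time computable real functions, as they are for entropy. The input consists of the rational tables $\mu$ and $r_S$, of total bit length $L$, and an accuracy $\eps\in(0,1/2]$. We put $n=\max_i|\sY_i|$ and $\pi_{\min}=\min_{i,y}\pi_i(y)$. A \emph{fully polynomial-time approximation scheme} (FPTAS) returns an $\eps$-optimal policy in time polynomial in $L$ and $1/\eps$.

\section{Steered Best Response Operator}\label{best}

For functions of the observations, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$. From now on, sums over $S$ run over $|S|\ge2$. Define
$$
(A_{S,j}f)(y_j)=E\big[M_{S,j}(Y_S)f(Y_{S\setminus j})\,\big|\,Y_j=y_j\big].
$$
This operator has norm at most $\lambda_S$. Up to a constant vector, the conditional expected rewards of the actions of Agent~$j$ are
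$$
G_j(\bgamma)=b_j+\sum_{S\ni j}A_{S,j}\,\gamma_{S\setminus j},
$$
where $b_j$ gives these rewards when the other agents act uniformly. Hence $\bgamma$ is person-by-person optimal if and only if $\gamma_j=g_j(G_j(\bgamma))$ for every $j$, with $g_j$ applied at each observation. Probability vectors have Euclidean norm at most one, so telescoping gives
\begin{equation}\label{tensor}
\|\gamma_{S\setminus j}-\xi_{S\setminus j}\|\le\sum_{i\in S\setminus j}\|\gamma_i-\xi_i\|.
\end{equation}

The next result shows that $A_{S,j}$ can be much larger than $\sqrt\rho\,\lambda_S$ in only a few directions. For scalar weights, part (a) is essentially the comparison inequality of \cite{BRS11,BHSV25,AHRS25}. We need matrix weights with no loss in the threshold. Part (b) uses the trace method, as in \cite{ABS15}.

\begin{proposition}\label{rank}
Let $Y,Z$ be finite random variables with maximal correlation at most $\rho$, where $Y$ takes at most $n$ values. Let $M(y,z)$ be matrices with $q$ rows and operator norm at most $1$. Let $k$ be the number of singular values larger than $\sigma$ of the operator $Af=E[M(Y,Z)f(Z)|Y]$.
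\begin{itemize}
\item[(a)] If $\sigma>\sqrt\rho$, then $k\le q/(\sigma^2-\rho)^2$.
\item[(b)] If $0<\rho<\sigma<1$, then $k\le2q\sigma^{-2}n^{\ln\sigma/\ln\rho}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Assume $k\ge1$. Let the columns of $G(y)$ and $H(z)$ be the values of the first $k$ left and right singular functions. Put $X=(G^TG)^{1/2}$ and $X'=(H^TH)^{1/2}$. These $k\times k$ matrices are functions of $Y$ and $Z$, respectively. They satisfy $EX^2=EX'^2=I_k$, and $X$ has rank at most $q$.

Write $\|\cdot\|_{(p)}$ for the Schatten norms. By polar decomposition,
$$
k\sigma\le E\tr(MHG^T)\le E\|HG^T\|_{(1)}\le E\|X'X\|_{(1)}.
$$
H\"older's inequality for Schatten norms gives
\begin{align*}
\|X'X\|_{(1)}&\le\|X'^{1/2}\|_{(4)}\|X'^{1/2}X^{1/2}\|_{(2)}\|X^{1/2}\|_{(4)}\\
&=(\tr X'^2)^{1/4}(\tr XX')^{1/2}(\tr X^2)^{1/4}.
\end{align*}
Taking expectations and using H\"older's inequality again, we obtain $k\sigma^2\le E\tr XX'$.

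Let $\bar E$ denote expectation when $Y$ and $Z$ are made independent. Applying the correlation bound to each matrix entry, followed by Cauchy--Schwarz, yields $E\tr XX'\le\rho k+\bar E\tr XX'$. Since $XX'$ has rank at most $q$,
$$
\bar E\tr XX'\le\sqrt q\,\big(\bar E\tr X^2X'^2\big)^{1/2}=\sqrt{qk}.
$$
Thus $\sigma^2-\rho\le\sqrt{q/k}$.

(b) In orthonormal coordinates, $A$ has blocks $W(y,z)M(y,z)$, where $W(y,z)=\Pr(y,z)/\sqrt{\Pr(y)\Pr(z)}$. The largest singular value of $W$ is $1$ and the others are at most $\rho$. Expanding the trace over closed walks gives, for every integer $t\ge1$,
$$
k\sigma^{2t}\le\tr(AA^*)^t\le q\tr(WW^T)^t\le q(1+n\rho^{2t}).
$$
Take the least $t\ge1$ with $n\rho^{2t}\le1$.
\end{proof}

Fix $\sigma>0$ with $w\coloneqq\sigma\alpha<1$. By truncating the singular value decomposition, write
$$
A_{S,j}=L_{S,j}+D_{S,j},\qquad\|D_{S,j}\|\le\sigma\lambda_S,
$$
where $L_{S,j}$ carries the singular values above $\sigma\lambda_S$. Let $V_j$ be the sum over $S\ni j$ of the ranges of $L_{S,j}$. We call the elements $\theta$ of $V=\prod_jV_j$ \emph{messages}.

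For a tuple $h$ of functions $h_j:\sY_j\to\R^{\sU_j}$, let $g(h)$ be the policy $(g_j(h_j))_j$, and put $\|h\|_\kappa^2=\sum_j\|h_j\|^2/\kappa_j$. The \emph{steered best response operator} is
$$
\Psi^\theta_j(h)=b_j+\theta_j+\sum_{S\ni j}D_{S,j}\,g(h)_{S\setminus j}.
$$

\begin{proposition}\label{key}
The operator $\Psi^\theta$ is a $w$-contraction for $\|\cdot\|_\kappa$, and its fixed point $h^\theta$ satisfies
\begin{equation}\label{lip}
\|h^\theta-h^{\theta'}\|_\kappa\le(1-w)^{-1}\|\theta-\theta'\|_\kappa .
\end{equation}
Every person-by-person optimal policy $\bgamma^*$ equals $g(h^{\theta^*})$ for some message with $\|\theta^*\|_\kappa\le C$. For this message and every $h$,
\begin{equation}\label{loss}
J^\reg(g(h))\ge J^\reg(\bgamma^*)-C\|h-h^{\theta^*}\|_\kappa^2 .
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{tensor}) and the Lipschitz bound on $g_i$,
$$
\frac{\|\Psi_j^\theta(h)-\Psi_j^\theta(h')\|}{\sqrt{\kappa_j}}\le\sigma\sum_i\frac{\Lambda(j,i)}{\sqrt{\kappa_j\kappa_i}}\,\frac{\|h_i-h_i'\|}{\sqrt{\kappa_i}}.
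$$
The matrix $(\Lambda(j,i)/\sqrt{\kappa_j\kappa_i})$ is symmetric and similar to $P$, so its norm is $\alpha$. This proves the contraction property. Since $\Psi^\theta-\Psi^{\theta'}=\theta-\theta'$, it also gives (\ref{lip}).

Given $\bgamma^*$, put $h_j^*=G_j(\bgamma^*)$ and $\theta^*_j=\sum_{S\ni j}L_{S,j}\gamma^*_{S\setminus j}$. Then $\|\theta_j^*\|\le\sum_i\Lambda(j,i)$ and $g(h^*)=\bgamma^*$. Hence $\Psi^{\theta^*}(h^*)=h^*$, that is, $h^*=h^{\theta^*}$.

Finally, let $\bxi=g(h)$. The definition of $g_j$ gives
$$
E\,\Omega_j(\xi_j)-E\,\Omega_j(\gamma_j^*)\le\langle h_j,\xi_j-\gamma_j^*\rangle .
$$
Let $\bxi^{(j)}$ agree with $\bxi$ for agents $i<j$ and with $\bgamma^*$ for the rest. Changing one agent at a time, we get
$$
J^\reg(\bxi)-J^\reg(\bgamma^*)\ge\sum_j\langle G_j(\bxi^{(j)})-h_j,\ \xi_j-\gamma_j^*\rangle .
$$
Both factors in each inner product have norm at most $C\|h-h^*\|_\kappa$, which proves (\ref{loss}).
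\end{proof}

If $\alpha<1$, we can take $\sigma=1$. Then $V=\{0\}$, and we recover the type of uniqueness result proved in \cite{Sal20}. If only $\alpha\sqrt\rho<1$, uniqueness may fail. However, all person-by-person optimal policies still lie in a Lipschitz family whose dimension does not depend on the observation spaces.

\section{Computation of the Optimal Policy}\label{alg}

We can now state the first main result.

\begin{theorem}\label{thm1}
Consider $\T(\Lambda,\rho)$ with any regularizers as in Section~\ref{model}.
\begin{itemize}
\item[(a)] If $\alpha\sqrt\rho<1$, there is an FPTAS.
\item[(b)] If $\alpha\rho<1$, there is a constant $\beta<1$ such that an $\eps$-optimal policy can be computed in time $(1/\eps)^{O(n^\beta)}\,\mathrm{poly}(L)$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), choose $\sigma>\sqrt\rho$ with $\sigma\alpha<1$. Proposition~\ref{rank}(a) gives $k\coloneqq\dim V=O(1)$. For (b), we may assume that (a) does not apply, so $\rho>0$ and $\alpha\ge1$. Choose $\rho<\sigma<1/\alpha$. Proposition~\ref{rank}(b) gives $k=O(n^\beta)$ with $\beta=\ln\sigma/\ln\rho<1$.

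Take a cubic grid in $V$ whose covering radius is a small constant times $\sqrt\eps$. At most $(C/\eps)^{k/2}$ grid points are needed to cover the ball of messages in Proposition~\ref{key}. For each such $\theta$, iterate $\Psi^\theta$ from $h=b+\theta$. The first step has length at most $C$. Hence $O(\log(1/\eps))$ steps bring $h$ within a small constant times $\sqrt\eps$ of $h^\theta$. Evaluate $J^\reg(g(h))$ and return the best policy found. A global optimum is person-by-person optimal, so by (\ref{lip}) and (\ref{loss}) one of the candidates is $\eps/2$-optimal.

Polynomially many bits of precision suffice. Indeed, rounding the low-rank factors only replaces $\sigma$ by a slightly larger constant, and rounding errors in a contracting iteration accumulate by at most a constant factor.
\end{proof}

The exponent of $1/\eps$ in (a) grows as the threshold is approached. For entropy regularization, the grid search can be replaced by a search whose cost is polynomial in the number of digits requested.

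\begin{theorem}\label{thm2}
Suppose that the regularization is by entropy and $\alpha\sqrt\rho<1$. Then an $\eps$-optimal policy for a team in $\T(\Lambda,\rho)$ can be computed in time polynomial in $L$, $1/\pi_{\min}$, and $\log(1/\eps)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app1}.
\end{proof}

\begin{corollary}\label{cor1}
Consider the model of \cite{Sal20}, in which the observations are independent and uniform. Fix $N$, the action spaces, a bound on $|r|$, and arbitrary positive temperatures. Then an $\eps$-optimal policy of the entropy-regularized team can be computed in time polynomial in $L$ and $\log(1/\eps)$.
\end{corollary}

\begin{proof}
These teams lie in $\T(\Lambda,0)$ for a fixed $\Lambda$, and $1/\pi_{\min}=n\le L$.
\end{proof}

\section{Hardness Beyond the Thresholds}\label{hard}

Throughout this section the regularization is by entropy, so $P(j,i)=\Lambda(j,i)/(2\tau_j)$. We may assume that $\Lambda$ is irreducible. Otherwise we keep an irreducible block with spectral radius $\alpha$ and give the remaining agents no reward. Then $\alpha$ is a simple eigenvalue of $P$ with a positive eigenvector $v$, which we normalize by $\sum_i\tau_iv_i^2=1$.

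\subsection{Reduction to Mean Actions}

Label two actions of each agent by $s(u)=\pm1$ and all others by $s(u)=0$. Given functions $a_{ij}$ with $|a_{ij}|\le1$, use the pairwise rewards
$$
r_{\{i,j\}}=\tfrac12\Lambda(i,j)\,a_{ij}(y_i,y_j)\,s(u_i)s(u_j),
$$
for which $\lambda_{\{i,j\}}\le\Lambda(i,j)$. In addition, charge each agent a penalty $B$ for an action with $s(u)=0$. For mean actions $m_i:\sY_i\to[-1,1]$, define
\begin{align*}
F(m)={}&\sum_{i<j}\tfrac12\Lambda(i,j)\,E[a_{ij}(Y_i,Y_j)m_i(Y_i)m_j(Y_j)]\\
&-\sum_i\tau_i\,E\,I(m_i(Y_i)).
\end{align*}
Here $I(x)=\sum_{t\ge1}x^{2t}/(2t(2t-1))$, so that $\ln2-I(x)$ is the entropy of a sign with mean $x$. On $[-1,1]$ we have
\begin{equation}\label{taylor}
0\le I(x)-x^2/2-x^4/12\le x^6 .
\end{equation}

Suppose that $\delta\in\Delta_i$ has mean action $x$. By the Gibbs inequality, its entropy minus $(B/\tau_i)\delta(s=0)$ is at most
$$
\inf_h\big[\ln(2\cosh h+|\sU_i|e^{-B/\tau_i})-hx\big].
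$$
This is at most $\ln2-I(x)+|\sU_i|e^{-B/\tau_i}$, and $\ln2-I(x)$ is attainable. Hence, for a suitable integer $B=O(\log(1/\eps))$,
$$
\Big|J^{*,\reg}-\sum_i\tau_i\ln2-\max_mF(m)\Big|\le\eps .
$$
The value of a given policy can be evaluated efficiently. It therefore suffices to show that $\max F$ is hard to approximate.

\subsection{The Square Root Threshold}

We need observations with maximal correlation $c^2$ through which a signed reward transmits many signals with strength $c$. We obtain them from the Reed--Muller noise of the short code \cite{BGHMRS15}, by hiding the constant term from the agents.

Let $\cP_d$ be the space of functions $\F_2^l\to\F_2$ of degree at most $d$. For a linear functional $\psi$ on $\cP_d$, put
$$
R_d(\psi)=\Pr[\psi(\ell_1\cdots\ell_d)=1],
$$
where the $\ell_i$ are independent uniform affine functions. Evaluation at a point has $R_d=2^{-d}$. Estimates of the following kind are familiar in coding theory \cite{BGHMRS15,AuKh14}. We include a proof because we use the exact constant.

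\begin{lemma}\label{rm}
If $\psi\ne0$, then $0\le1-2R_d(\psi)\le1-2^{1-d}$. If in addition $\psi(1)=0$, then $1-2R_d(\psi)\le(1-2^{1-d})^2$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app2}.
\end{proof}

The following is the second main result. The use of fourth moments on a subspace as the source of hardness is related to \cite{BBHKSZ12}.

\begin{theorem}\label{thm3}
Suppose that the regularization is by entropy and $\alpha\sqrt\rho>1$. If $\T(\Lambda,\rho)$ has an FPTAS, then $\mathrm{NP}\subset\mathrm{DTIME}(2^{\mathrm{polylog}})$. This holds even for the subclass with pairwise interactions and uniform observation marginals.
\end{theorem}

\begin{proof}
\emph{Step 1: the observations.} Choose integers $d\ge3$ and $T\ge1$ such that
$$
1/\alpha<c\coloneqq(1-2^{1-d})^{2T}\le\sqrt\rho .
$$
This is possible for large $d$. The number $l$ is chosen in Step~2. Every agent has the observation space $\sY=\{y\in\cP_d:y(0)=0\}$. Let $X$ be uniform on $\cP_d$. Independently, let each $Z_i$ be a sum of $T$ independent products $\ell_1\cdots\ell_d$. Agent~$i$ observes $X+Z_i$ with its constant term deleted.

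Let $\nu$ be the law of $Z_1+Z_2$, and define
\begin{align*}
w_0(y,y')&=|\sY|\,\big(\nu(y+y')+\nu(y+y'+1)\big),\\
a_0(y,y')&=|\sY|\,\big(\nu(y+y')-\nu(y+y'+1)\big).
\end{align*}
Then $w_0$ is the density of any two observations with respect to the uniform law, and $|a_0|\le w_0$. We identify a kernel with its integral operator for the uniform law on $\sY$.

A linear functional $\psi$ on $\sY$ has two extensions $\psi^0,\psi^1$ to $\cP_d$, with $\psi^0(1)=0$ and $\psi^1(1)=1$. The character $(-1)^\psi$ is an eigenfunction of $w_0$ with eigenvalue $(1-2R_d(\psi^0))^{2T}$, and of $a_0$ with eigenvalue $(1-2R_d(\psi^1))^{2T}$. By Lemma~\ref{rm}, any two observations have maximal correlation at most $c^2\le\rho$, and the spectrum of $a_0$ lies in $[0,c]$. Moreover, the $K=2^l$ functions
$$
\chi_z(y)=(-1)^{y(z)},\qquad z\in\F_2^l,
$$
are eigenfunctions of $a_0$ with eigenvalue $c$.

A product of two or four of the $\chi_z$ is unchanged when a constant is added to $y$. Its mean can therefore be computed with $y$ uniform on $\cP_d$. The values of such a $y$ are four-wise independent, because $d\ge3$. Thus the $\chi_z$ are orthonormal and
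\begin{equation}\label{four}
E\Big(\sum_zt_z\chi_z\Big)^4=3\Big(\sum_zt_z^2\Big)^2-2\sum_zt_z^4 .
\end{equation}

\emph{Step 2: encoding a formula.} We reduce from one-in-three satisfiability, which is NP-complete \cite{Sch78}. Introduce a variable $x_0$ that represents the value true, and write each clause as $\pm x_a\pm x_{a'}\pm x_{a''}+x_0=0$. This gives an integer matrix $Q$, with $k$ columns and rows of $l_1$-norm at most $4$. The formula is satisfiable if and only if $\ker Q$ contains a sign vector. We may assume that $k$ is large and $\ker Q\ne\{0\}$.

Let $x\in\ker Q$ satisfy $|x|^2=k$. Then
$$
\sum_ax_a^4=k+\sum_a(x_a^2-1)^2,
$$
which equals $k$ for sign vectors. If the formula is unsatisfiable, some $|x_a|$ differs from $1$ by at least $1/4$. Otherwise the integer vector $Q\,\mathrm{sign}(x)$ would have all entries in $(-1,1)$ and would vanish. In that case, therefore, $\sum_ax_a^4\ge k+1/16$.

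Take $l=4\lceil\log_2k\rceil$, so that $k^4\le K\le16k^4$. Choose $k$ functions $e_a:\F_2^l\to\{\pm1\}$ that are uniform and four-wise independent. For instance, read $z$ as a polynomial of degree at most three over $\F_{2^{l/4}}$ and take one bit of its value at the $a$th field element. Put
$$
f_x=\sum_z\Big(\sum_ax_ae_a(z)\Big)\chi_z,\qquad\cE=\{f_x:Qx=0\}.
$$
Applying (\ref{four}), and then the same identity for the $e_a$, gives
$$
Ef_x^2=K|x|^2,\quad Ef_x^4=(3K^2-6K)|x|^4+4K\sum_ax_a^4 .
$$
Let $\omega=\min\{Ef^4:f\in\cE,\ \|f\|=1\}\in[1,3]$, and let $\omega_0=3-6/K+4/(Kk)$. We conclude that
\begin{equation}\label{gap}
\begin{cases}
\omega=\omega_0&\text{if the formula is satisfiable,}\\
\omega\ge\omega_0+\frac14K^{-3/2}&\text{otherwise.}
\end{cases}
\end{equation}

\emph{Step 3: the reward.} A unit vector $f\in\cE$ satisfies $|f|\le\sqrt K$ pointwise. Hence the orthogonal projection onto $\cE$ has a kernel $\Pi$ with $|\Pi|\le K$, and this kernel is rational. Fix a rational $p\in(0,1)$ with $(1-p)c\alpha>1$. With probability $p$, replace all observations by independent uniform ones. The pair density becomes $w_1=(1-p)w_0+p$, and the maximal correlation does not increase. For a rational $t\in(0,1]$, put
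$$
a=t\big((1-p)a_0+p\Pi/K\big),\qquad a_{ij}=a/w_1 .
$$
Then $|a_{ij}|\le1$, so the team lies in $\T(\Lambda,\rho)$. If $A$ is the operator with kernel $a$, then $E[a_{ij}m_im_j]=\langle m_i,Am_j\rangle$.

Let $c_1=(1-p)c+p/K\le1$. The operator $A$ equals $tc_1$ on $\cE$, and its spectrum on $\cE^\perp$ lies in $[0,tc_1(1-p/K)]$. Choose $t$, with $O(\log K)$ bits, so that
$$
\eta\coloneqq\alpha tc_1-1\in[K^{-7},2K^{-7}].
$$

\emph{Step 4: the optimal value.} Let $v_4=\sum_i\tau_iv_i^4$. We claim that
\begin{equation}\label{value}
\max F=\eta^2\Big(\frac3{4v_4\omega}+O(K^{-2})\Big).
\end{equation}
The operator $P\otimes A$ is self-adjoint for the inner product $\langle m,m'\rangle_\tau=\sum_i\tau_i\langle m_i,m_i'\rangle$, and
$$
F(m)=\tfrac12\langle m,(P\otimes A)m\rangle_\tau-\sum_i\tau_iE\,I(m_i).
$$
It equals $1+\eta$ on $v\otimes\cE$. Since $\alpha$ is simple, $A\succeq0$, and $K$ is large, its other eigenvalues are at most $(1+\eta)(1-p/K)\le1-p/(2K)$.

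For the lower bound, let $f$ attain $\omega$, and take $m_i=sv_if$ with $s^2=3\eta/(v_4\omega)$. This is feasible, as $|m_i|\le C\sqrt{\eta K}\le1$. By (\ref{taylor}) and $Ef^6\le K^2$,
$$
F(m)\ge\frac{3\eta^2}{4v_4\omega}-C\eta^3K^2 .
$$

For the upper bound, write a maximizer as $m=s\,v\otimes f+m'$, where $s\ge0$, $f\in\cE$ is a unit vector, and $m'\perp v\otimes\cE$. By (\ref{taylor}),
$$
0\le F(m)\le\frac{\eta s^2}2-\frac p{4K}\|m'\|_\tau^2-\frac1{12}\sum_i\tau_iEm_i^4 .
$$
In particular, $\|m'\|_\tau\le Cs\sqrt{K\eta}$. Convexity of the fourth power and Cauchy--Schwarz now give
\begin{align*}
\sum_i\tau_iEm_i^4&\ge s^4v_4Ef^4-Cs^3(Ef^6)^{1/2}\|m'\|_\tau\\
&\ge s^4\big(v_4\omega-CK^{-2}\big).
\end{align*}
Maximizing over $s$ yields $F(m)\le3\eta^2/(4(v_4\omega-CK^{-2}))$. This proves (\ref{value}).

By (\ref{gap}) and (\ref{value}), the values in the two cases lie on opposite sides of a computable gap of width at least $K^{-31/2}/C$. Hence accuracy $\eps=K^{-16}$ decides the formula. Finally, $|\sY|\le2^{(l+1)^d}$ with $d$ fixed and $l=O(\log k)$. The team can thus be constructed, and the FPTAS run, in quasi-polynomial time.
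\end{proof}

\subsection{The Second Threshold}

Beyond $\alpha\rho=1$, we can make every observation carry its own binary decision. We use the following consequence of \cite{Din07,PaYa91}. There is a constant $\eta_0>0$ and a polynomial-time map from $3$-CNF formulas of size $k$ to multigraphs with $k\,\mathrm{polylog}\,k$ edges and numbers $b$. The maximum fraction of edges in a cut is at least $b$ if the formula is satisfiable, and at most $b-\eta_0$ otherwise. The exponential time hypothesis (ETH) implies that such formulas cannot be decided in time $2^{o(k)}$ \cite{IPZ01}.

\begin{theorem}\label{thm4}
Suppose that the regularization is by entropy and $\alpha\rho>1$. There is a constant $\eps_0>0$ such that computing an $\eps_0$-optimal policy in $\T(\Lambda,\rho)$ is NP-hard. Under ETH, it cannot be done in time $2^{O(n^\beta)}\mathrm{poly}(L)$ for any $\beta<1$.
\end{theorem}

\begin{proof}
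Number the agents so that $\Lambda(1,2)>0$. Fix rationals $c\in(1/\alpha,\rho)$ and $p\in(0,\rho-c]$. Given a multigraph without isolated vertices, let $\pi$ be the law on vertices proportional to degree, and let $\mathrm{cut}\ge1/2$ be the maximum cut fraction. Generate the observations in one of three modes.
\begin{itemize}
\item[(1)] With probability $c$, all agents see the same sample from $\pi$.
\item[(2)] With probability $p$, Agents~1 and~2 see the ends $(Y,Y')$ of a uniform oriented edge, and the others see independent samples from $\pi$.
\item[(3)] Otherwise, all agents see independent samples from $\pi$.
\end{itemize}
The marginals equal $\pi$ in each mode, so every pair has maximal correlation at most $c+p\le\rho$. Let $a_{ij}$ be the conditional probability of mode (1) given $(Y_i,Y_j)$. For the pair $\{1,2\}$, subtract the conditional probability of mode (2). With $p'=p\Lambda(1,2)/2$, we obtain
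\begin{align*}
F(m)&=E_\pi F_0(m(Y))-p'\,E[m_1(Y)m_2(Y')],\\
F_0(z)&=\frac c2\sum_{i<j}\Lambda(i,j)z_iz_j-\sum_i\tau_iI(z_i).
\end{align*}

On $[0,1]^N$, the function $F_0$ is strictly concave in the variables $z_i^2$, so it has a unique maximizer $z^*$. As $c\alpha>1$, $F_0$ is positive at small nonzero multiples of $v$, and so $z^*\ne0$. A zero coordinate with a positive neighbor could be profitably increased. By irreducibility, all coordinates of $z^*$ are therefore positive. Taking absolute values never decreases $F_0$, and it strictly increases $F_0$ if two neighbors have opposite signs. Thus the maximizers on $[-1,1]^N$ are exactly $\pm z^*$.

Assigning $\pm z^*$ according to a maximum cut gives
$$
\max F\ge F_1\coloneqq F_0(z^*)+p'z_1^*z_2^*(2\,\mathrm{cut}-1).
$$
Conversely, let $\zeta=z_1^*z_2^*\eta_0/6$. By compactness there is $\zeta'>0$ such that $F_0(z)\le F_0(z^*)-\zeta'$ whenever $z$ has sup-distance more than $\zeta$ from $\{\pm z^*\}$. Take $p$ so small that $p'\le\zeta\zeta'$.

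A maximizer $m$ satisfies $F(m)\ge F_0(z^*)$. Hence $m(y)$ is that far from $\{\pm z^*\}$ only on a set of $\pi$-measure at most $p'/\zeta'\le\zeta$. Rounding $m(y)$ to the nearer of $\pm z^*$ changes each $m_i$ by at most $3\zeta$ in $L_1(\pi)$. It follows that $\max F\le F_1+6p'\zeta$.

The values for satisfiable and unsatisfiable formulas are thus separated by the constant $p'z_1^*z_2^*\eta_0$. Since $n\le k\,\mathrm{polylog}\,k$, both claims follow.
\end{proof}

\subsubsection*{Example}

Consider two agents with actions $\pm1$, a common temperature $\tau$, and reward $a(y_1,y_2)u_1u_2$, where $|a|\le1$. Here $\alpha=1/\tau$, and the contraction condition is $\tau>1$. For $\tau<1$ uniqueness fails even without observations, because $m=\tanh(m/\tau)$ has three solutions. Suppose that the maximal correlation is at most $10^{-2}$. Then there is an FPTAS for every $\tau>10^{-1}$, and a subexponential algorithm for every $\tau>10^{-2}$. Under the complexity hypotheses above, neither number can be lowered.

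\section{Extension to Continuous Observation and Action Spaces}\label{ext}

Continuous action spaces were left open in \cite{Sal20}. For independent observations, Proposition~\ref{key} extends to them at every temperature.

Let $\sY_i$ and $\sU_i$ be Borel spaces with probability measures $\pi_i$ and $\nu_i$. Let $\mu=\bigotimes_i\pi_i$, and let $r$ be measurable with values in $[0,1]$. Let $\Omega_i$ be $\tau$ times the relative entropy with respect to $\nu_i$. We consider policies with finite expected relative entropy and identify them with their densities. We redefine $A_j$, $g_j$, and $\Psi^\theta$ as follows:
\begin{itemize}
\item $A_j$ is the integral operator with kernel $r$ from $L_2(\bigotimes_{i\ne j}\pi_i\otimes\nu_i)$ to $L_2(\pi_j\otimes\nu_j)$.
\item $g_j(h)$ is the conditional density proportional to $e^{\bar h/\tau}$, where $\bar h$ is $h$ truncated to $[0,1]$.
\item $\Psi_j^\theta(h)=\theta_j+D_j\bigotimes_{i\ne j}g_i(h_i)$. Here $A_j=L_j+D_j$ is split at the level $\sigma=\tau/(2(N-1)B^{N-1})$, with $B=e^{1/\tau}$, and $\theta_j$ lies in the range of $L_j$.
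\end{itemize}

\begin{theorem}\label{thm5}
In this setting, for every $\tau>0$, an optimal policy exists and the messages form a space of dimension $k\le4N^3\tau^{-2}e^{2(N-1)/\tau}$. Each $\Psi^\theta$ has a unique fixed point $h^\theta$, and every person-by-person optimal policy has the form $g(h^\theta)$. An $\eps$-optimal policy is obtained from $O(\eps^{-k/2})$ runs of $O(\log(1/\eps))$ exact iterations of the operators $\Psi^\theta$. The constants depend only on $N$ and $\tau$.
\end{theorem}

\begin{proof}
Conditional rewards lie in $[0,1]$, so best responses have densities at most $B$. Replacing the agents' policies by best responses one at a time, we may maximize over such densities. They form a weakly compact subset of $L_2$. On this set the expected reward is weakly continuous, because $r$ is an $L_2$ limit of finite sums of products. Relative entropy is weakly lower semicontinuous. Hence an optimum exists.

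The Hilbert--Schmidt norm of $A_j$ is at most $1$, so $L_j$ has rank at most $\sigma^{-2}$. This gives the bound on $k$. The derivative of the Gibbs map at a density $\delta\le B$ has quadratic form $\mathrm{Var}_\delta(f)/\tau\le B\|f\|^2/\tau$. Thus $g_j$ is $B/\tau$-Lipschitz. A product of $N-1$ densities bounded by $B$ is $B^{N-2}$-Lipschitz in each factor. Therefore $\Psi^\theta$ is a $1/2$-contraction for the norm $\max_j\|h_j\|$.

The arguments of Proposition~\ref{key} and Theorem~\ref{thm1} now apply. In (\ref{loss}) we use $\bar h$, which defines the same policy as $h$ and is no farther from the $[0,1]$-valued function $h^*$.
\end{proof}

\section{Conclusion}\label{conc}

For finite entropy-regularized teams with fixed agents, actions, and temperatures, we identified two computational thresholds under standard complexity hypotheses. Fully polynomial approximation ends at $\alpha\sqrt\rho=1$, and subexponential approximation ends at $\alpha\rho=1$. When $\rho<1$, both lie strictly beyond the contraction threshold $\alpha=1$.

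Several questions remain. We have not treated the two boundaries, and the reduction in Theorem~\ref{thm3} takes quasi-polynomial rather than polynomial time. That reduction also uses a vanishing accuracy. We do not know whether every fixed accuracy is attainable in polynomial time when $\alpha\rho<1<\alpha\sqrt\rho$.

\appendices

\section{Proof of Theorem~\ref{thm2}}\label{app1}

Choose $\sigma$ as in Theorem~\ref{thm1}(a), so that $k=\dim V=O(1)$. Use coordinates on $V$ given by a nearly orthonormal rational basis. By Proposition~\ref{key}, the function $\Phi(\theta)=J^\reg(g(h^\theta))$ is at most $J^{*,\reg}$ and attains this value in a ball of constant radius. We show that $\Phi$ is analytic with a controlled radius.

Fix a real $\theta_0$, an agent $j$, and an observation $y$, and let $\delta=g_j(h_j^{\theta_0}(y))$. If a complex vector $z$ with entries of modulus at most a small $\zeta$ is added to the argument, then $\delta$ becomes
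$$
\delta'(u)=\frac{\delta(u)e^{z(u)/\tau_j}}{\sum_{u'}\delta(u')e^{z(u')/\tau_j}}=\delta(u)(1+O(\zeta)).
$$
Thus $|\delta'|\le1+O(\zeta)$. The Jacobian $(\mathrm{diag}\,\delta'-\delta'\delta'^T)/\tau_j$ has norm at most $1/\kappa_j+O(\zeta)$. Moreover, $\sum_u\delta'(u)\ln\delta'(u)$ is holomorphic in $z$ and bounded by a constant.

Real operators keep their norms after complexification. For a small constant $\zeta$, the operator $\Psi^\theta$ is therefore holomorphic and $w'$-Lipschitz, with $w'=(1+w)/2$, on the set of complex $h$ within sup-distance $\zeta$ of $h^{\theta_0}$. This set contains the $\|\cdot\|_\kappa$-ball of radius $R=\sqrt{\pi_{\min}}/C$ about $h^{\theta_0}$. For complex $\theta$ with $\|\theta-\theta_0\|_\kappa\le(1-w')R$, that ball is mapped into itself. The iterates converge uniformly, so $h^\theta$ is holomorphic in $\theta$.

Consequently $\Phi$ extends holomorphically, with $|\Phi|\le2^{O(L)}$, to a polydisc of rational radius $2R'\ge\sqrt{\pi_{\min}}/C$ about $\theta_0$. The iteration evaluates this extension in time polynomial in $L$ and the number of digits.

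Cover the ball of messages by $O(\pi_{\min}^{-k/2})$ cubes of half-side $R'$ with real rational centers. On each cube, use the variable $x=(\theta-\theta_0)/R'$. By Cauchy's estimates, a Taylor coefficient of total degree $t$ is at most $2^{O(L)-t}$. Interpolate $\Phi$ at the $D^k$ points whose coordinates are $D$th roots of unity, with degree less than $D$ in each variable. This reduces the exponents modulo $D$, so the error on $[-1,1]^k$ is at most $2^{O(L)-D}$. Take $D=O(L+\log(1/\eps))$ and round the real parts of the coefficients. We obtain a rational polynomial within $\eps/8$ of $\Phi$ on the cube.

A system of polynomial inequalities in a fixed number of real variables can be decided in time polynomial in its size and degree \cite{Ren92}. Bisection on the value and then on the coordinates therefore finds an $\eps/8$-maximizer of each polynomial in polynomial time. The best of these points yields an $\eps$-optimal policy. \qed

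\section{Proof of Lemma~\ref{rm}}\label{app2}

We must show that $2^{-d}\le R_d(\psi)\le1/2$ for $\psi\ne0$, and that $R_d(\psi)\ge2^{1-d}(1-2^{-d})$ if also $\psi(1)=0$. For $d=1$ we have $R_1(\psi)=1/2$, and both claims hold.

Let $d\ge2$. For affine $\ell$, define $\psi_\ell(f)=\psi(\ell f)$ on $\cP_{d-1}$. Then $R_d(\psi)=E\,R_{d-1}(\psi_\ell)$. Products of $d$ affine functions span $\cP_d$, so the linear map $\ell\mapsto\psi_\ell$ is nonzero. Hence $\psi_\ell\ne0$ with probability at least $1/2$, and the first claim follows by induction.

Now let $\psi(1)=0$. Suppose that the map has rank one, so its kernel is that of a linear functional $\varphi$. The nonzero symmetric multilinear form $\psi(\ell_1\cdots\ell_d)$ vanishes whenever an argument lies in $\ker\varphi$. It therefore equals $\prod_i\varphi(\ell_i)$. Choose $\ell$ with $\varphi(\ell)=1$. The identity $\ell^d=1\cdot\ell^{d-1}$ gives $\varphi(1)=1$, and so $\psi(1)=1$, a contradiction.

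Thus the rank is at least two, and $\psi_\ell=0$ with probability at most $1/4$. By linearity, $\psi_\ell(1)=0$ with probability at least $1/2$. Hence $\psi_\ell$ is nonzero with probability at least $3/4$, and it is nonzero with $\psi_\ell(1)=0$ with probability at least $1/4$. By induction,
\begin{align*}
R_d(\psi)&\ge\tfrac12\,2^{1-d}+\tfrac14\,2^{2-d}(1-2^{1-d})\\
&=2^{1-d}(1-2^{-d}).
\end{align*}
This is the second claim. \qed

\end{document}
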